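# Sharp Tolerances for the Step-Size Matrix in Linear Stochastic Approximation Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the step-size matrix of a linear stochastic approximation procedure must follow the inverse of the accumulated information. The information is non-random and may tend to infinity in an arbitrary way. The errors are martingale differences whose conditional covariances are its increments. We give two conditions on the permitted relative error which guarantee asymptotic linearity: a quadratic one for non-random step-sizes and a linear one for predictable step-sizes. For Gaussian errors, neither condition can be weakened for any design. For regression with non-random step-sizes we also find a sharp threshold for consistency. A diagonal step-size in a two-parameter regression shows that the procedure can diverge almost surely although the relative error tends to zero.

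## 1 Introduction

This paper is concerned with the choice of the step-size in stochastic approximation (SA) when the regression function changes with time. The method of Robbins and Monro (1951) approaches the root $z^0$ of a function by repeatedly moving along a noisy measurement of that function. Suppose that the function measured at time $t$ is $R_t(z)=\beta_t(z^0-z)$, where $\beta_t$ is a positive semi-definite $m\times m$ matrix. The procedure then takes the form
$$
Z_t=Z_{t-1}+\gamma_t\big[\beta_t(z^0-Z_{t-1})+\varepsilon_t\big],\qquad t=1,2,\dots
$$
Put $B_t=B_0+\beta_1+\dots+\beta_t$. The step-size $\gamma_t=B_t^{-1}$ gives recursive least squares. This procedure is asymptotically linear: $Z_t-z^0$ equals $B_t^{-1}\sum_{s\le t}\varepsilon_s$ up to a negligible remainder. (See Albert and Gardner (1967) for an early account of SA in regression.)

Sharia and Zhong (2016) prove asymptotic linearity for a wide class of SA procedures. For the recursion above, their Corollary 3.7 assumes that $\gamma_t\to0$ and
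$$
\gamma_t^{1/2}\sum_{s=1}^t(\gamma_s^{-1}-\gamma_{s-1}^{-1}-\beta_s)(Z_{s-1}-z^0)\longrightarrow0\quad\text{in probability.}\tag{1.1}
$$
This holds trivially for $\gamma_t=B_t^{-1}$, but otherwise it involves the unknown trajectory. Their Remark 2.7 suggests, on heuristic grounds, that a sequence asymptotically equivalent to $B_t^{-1}$ is also an optimal choice (see also Sharia (2010)). We ask how far (1.1) can be replaced by an assumption of this kind. We measure closeness by the relative error
$$
(1-\delta_t)B_t^{-1}\le\gamma_t\le(1+\delta_t)B_t^{-1},\tag{1.2}
$$
which does not depend on the coordinates. Asymptotic equivalence will always mean that (1.2) holds with $\delta_t\to0$.

For a fixed regression function, equivalence is known to be enough under the usual regularity conditions. A step-size $C_t/t$ with $C_t\to C$ gives the same limit law as $C/t$, however slowly $C_t$ converges (see Venter (1967), Fabian (1968), Wei (1987), and Leluc and Portier (2020)). An and Huo (2026) study how fast a preconditioner must stabilise when the iterates are averaged. In those settings the information grows at the same rate in every direction. Designs without this property have been studied for the exact step-size $B_t^{-1}$ (Lai, Robbins and Wei (1979), Lai and Wei (1982)) and for scalar step-sizes (see Yao and Zhang (2025) and the references there). We do not know of an earlier necessary and sufficient condition on the error in (1.2).

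We obtain such conditions when the $\beta_t$ are non-random, $B_t^{-1}\to0$, and $\varepsilon_t$ is a martingale difference with conditional covariance $\beta_t$. Let $\rho_t$ be the largest eigenvalue of $B_{t-1}^{-1}\beta_t$, and let $\tau(t)$ be the last time $s$ with $2B_s\le B_t$. For Gaussian errors and $\delta_t\le1$, Theorem 2.5 shows that all non-random step-sizes satisfying (1.2) give asymptotically linear procedures if and only if
$$
\sum_{s=\tau(t)+1}^t\delta_s^2\rho_s\longrightarrow0 .
$$
For predictable step-sizes the summand becomes $\delta_s\rho_s/\sqrt{1+\rho_s}$. Sufficiency does not require Gaussian errors. For regression designs, Theorem 2.3 finds the error level at which a non-random step-size can destroy consistency.

Two examples with standard normal errors show what is at stake. In the regression $y_t=z^0_1+z^0_2t^{-1/2}+\xi_t$, the step-size $\operatorname{diag}\big(1/t,\,1/\sum_{s\le t}s^{-1}\big)$ is asymptotically equivalent to $B_t^{-1}$. Nevertheless, the procedure diverges almost surely from every starting point. For a polynomial trend with $m\ge2$ coefficients, a constant relative error below $1/m$ always preserves strong consistency, while any larger error permits divergence.

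The general results are in Section 2 and the examples in Section 3. One computation is deferred to the Appendix. Our sufficient conditions do not cover random $\beta_t$ or non-linear $R_t$, both of which Sharia and Zhong allow. The counterexamples are special cases of their setting, with no truncation.

## 2 Main results

### 2.1 Notation and preliminaries

A **design** consists of a positive definite matrix $B_0$ and positive semi-definite matrices $\beta_1,\beta_2,\dots$, all symmetric, non-random and $m\times m$, such that $B_t=B_0+\sum_{s=1}^t\beta_s$ satisfies $B_t^{-1}\to0$. On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),P)$, consider
$$
Z_t=Z_{t-1}+\gamma_t(h_t-\beta_tZ_{t-1}),\qquad h_t=\beta_tz^0+\varepsilon_t,\tag{2.1}
$$
where $Z_0$ is non-random, $\varepsilon_t$ is adapted, and
$$
E\{\varepsilon_t\mid\mathcal F_{t-1}\}=0,\qquad E\{\varepsilon_t\varepsilon_t^T\mid\mathcal F_{t-1}\}=\beta_t .
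$$
A **regression design** has $\beta_t=x_tx_t^T$ with $x_t\ne0$. It arises from observations $y_t=x_t^Tz^0+\xi_t$ with unit error variance, on taking $h_t=x_ty_t$.

Write $\Delta_t=Z_t-z^0$. We call $Z_t$ **asymptotically linear** if
$$
B_t^{1/2}\Delta_t-B_t^{-1/2}\sum_{s=1}^t\varepsilon_s\longrightarrow0\quad\text{in probability.}\tag{2.2}
$$
If (1.2) holds with $\delta_t\to0$, this is equivalent to the conclusion of Theorem 2.4 of Sharia and Zhong (2016) with $A_t=\gamma_t^{-1/2}$.

***Convention.***

- *Step-sizes are symmetric and predictable. Matrix inequalities are inequalities of quadratic forms.*
- *A **tolerance** is a non-random sequence $\delta_t\ge0$. A step-size is **within the tolerance** if (1.2) holds for all $t$. It is then positive definite whenever $\delta_t<1$.*
- *The errors are **Gaussian** if the $\varepsilon_t$ are independent and $\mathcal N(0,\beta_t)$.*
- *A **reflection** is a symmetric orthogonal matrix. Any unit vector can be mapped to any other by a reflection.*
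- *The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ denotes constants not depending on $t$.*

For a vector $u$ and a random vector $X$, put
$$
|u|_t=\|B_t^{-1/2}u\|,\qquad [X]_t=\big(E|X|_t^2\big)^{1/2}.
$$
Let $b_t=B_t^{-1/2}\beta_tB_t^{-1/2}$ and
$$
r_t=b_t(\mathbf I-b_t)^{-1}=B_t^{1/2}B_{t-1}^{-1}B_t^{1/2}-\mathbf I,\qquad \rho_t=\|r_t\| .
$$
The matrix $r_t$ is positive semi-definite and similar to $B_{t-1}^{-1}\beta_t$. Also $\|b_t\|=\rho_t/(1+\rho_t)$, and
$$
B_t^{-1/2}\beta_tB_{t-1}^{-1}=r_tB_t^{-1/2},\qquad |u|_{t-1}^2-|u|_t^2=\|r_t^{1/2}B_t^{-1/2}u\|^2 .\tag{2.3}
$$
A step-size is within the tolerance exactly when $\gamma_t=B_t^{-1/2}(\mathbf I+D_t)B_t^{-1/2}$, with $D_t$ symmetric and $\|D_t\|\le\delta_t$. For such a step-size define
$$
G_t=B_t\gamma_t-\mathbf I=B_t^{1/2}D_tB_t^{-1/2},\qquad K_t=\mathbf I-G_t\beta_tB_{t-1}^{-1}.
$$
Then $|G_tu|_t\le\delta_t|u|_t$. Multiplying (2.1) by $B_t$ gives
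$$
B_t\Delta_t=B_{t-1}\Delta_{t-1}+\varepsilon_t+G_t(\varepsilon_t-\beta_t\Delta_{t-1})
=K_tB_{t-1}\Delta_{t-1}+(\mathbf I+G_t)\varepsilon_t .\tag{2.4}
$$
For $s\le t$ put
$$
K_{t,s}=K_t\cdots K_{s+1},\qquad \Pi_{t,s}=\prod_{j=s+1}^t(1+\delta_j^2\rho_j).
$$
The first lemma is an energy estimate of the type used in the robustness theory of adaptive filters (cf. Rupp and Sayed (1996)).

**Lemma 2.1** *For a step-size within the tolerance, all $s\le t$ and all $u\in\mathbb R^m$,*
$$
|K_{t,s}u-u|_t^2\le(\Pi_{t,s}-1)\big(|u|_s^2-|u|_t^2\big),\qquad |K_{t,s}u|_t^2\le\Pi_{t,s}|u|_s^2 .
$$

**Proof.** The first inequality is trivial for $t=s$. Suppose it holds for $t-1$. Put $a=\delta_t^2\rho_t$, $y=K_{t-1,s}u-u$ and $q(v)=\|r_t^{1/2}B_t^{-1/2}v\|$. By (2.3), for every $v$,
$$
|K_tv-v|_t\le\delta_t\|r_tB_t^{-1/2}v\|\le\sqrt a\,q(v),\qquad |v|_t^2+q(v)^2=|v|_{t-1}^2 .
$$
Hence
$$
|K_{t,s}u-u|_t\le|y|_t+\sqrt a\,q(y)+\sqrt a\,q(u)\le\sqrt{1+a}\,|y|_{t-1}+\sqrt a\,q(u).
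$$
By the induction hypothesis and the Cauchy–Schwarz inequality, the square of the right-hand side is at most
$$
\big((1+a)(\Pi_{t-1,s}-1)+a\big)\big(|u|_s^2-|u|_{t-1}^2+q(u)^2\big)=(\Pi_{t,s}-1)\big(|u|_s^2-|u|_t^2\big).
$$
The second inequality follows from the first, from $|K_{t,s}u|_t\le|u|_t+|K_{t,s}u-u|_t$, and from the Cauchy–Schwarz inequality. ∎

Enlarge the space by a vector $M_0\sim\mathcal N(0,B_0)$, independent of everything else and included in $\mathcal F_0$. Put
$$
M_t=M_0+\sum_{s=1}^t\varepsilon_s,\qquad N_t=B_t\Delta_t-M_t,\qquad \nu_t=\varepsilon_t-\beta_tB_{t-1}^{-1}M_{t-1}.
$$
All these vectors are square integrable, and $M_t$ has covariance $B_t$. Since $[M_0]_t\to0$, (2.2) is equivalent to $|N_t|_t\to0$ in probability. By (2.4),
$$
N_t=N_{t-1}+G_t(\varepsilon_t-\beta_t\Delta_{t-1})=K_tN_{t-1}+G_t\nu_t,\tag{2.5}
$$
and therefore
$$
N_t=K_{t,s}N_s+Y_{t,s},\qquad Y_{t,s}=\sum_{j=s+1}^tK_{t,j}G_j\nu_j .\tag{2.6}
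$$

The $\nu_t$ are recursive residuals in the sense of Brown, Durbin and Evans (1975), and they are uncorrelated. Indeed, $E\nu_sM_s^T=\beta_s-\beta_s=0$, so for $t>s$ the vector $\nu_s$ is uncorrelated with both $M_{t-1}$ and $\varepsilon_t$. By (2.3),
$$
\operatorname{Cov}\big(B_t^{-1/2}\beta_tB_{t-1}^{-1}M_{t-1}\big)=r_tb_t,\qquad
\operatorname{Cov}\big(B_t^{-1/2}\nu_t\big)=b_t+r_tb_t=r_t .\tag{2.7}
$$
This orthogonality is why a non-random error in the gain enters the covariance only at second order, a classical fact in Kalman filtering (Bucy and Joseph (1968)).

**Lemma 2.2** *Let the step-size be within the tolerance. If it is non-random, then $[Y_{t,s}]_t^2\le m(\Pi_{t,s}-1)$. In general,*
$$
[Y_{t,s}]_t\le\sqrt{m(\Pi_{t,s}-1)}+\sqrt{m\,\Pi_{t,s}}\sum_{j=s+1}^t\frac{\delta_j\rho_j}{\sqrt{1+\rho_j}} .
$$

**Proof.** In the non-random case the terms of $Y_{t,s}$ are uncorrelated. Lemma 2.1 and (2.7) give
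$$
[Y_{t,s}]_t^2\le m\sum_{j=s+1}^t\Pi_{t,j}\,\delta_j^2\rho_j=m(\Pi_{t,s}-1).
$$
In general, split $\nu_j$ into its two terms. The part $Y'_t$ of $Y_{t,s}$ arising from the $\varepsilon_j$ satisfies $Y'_s=0$ and $Y'_j=K_jY'_{j-1}+G_j\varepsilon_j$. Since $K_j$ and $G_j$ are predictable,
$$
[Y'_j]_j^2\le(1+\delta_j^2\rho_j)[Y'_{j-1}]_{j-1}^2+m\delta_j^2\rho_j ,
$$
so $[Y'_t]_t^2\le m(\Pi_{t,s}-1)$. For the other part use the triangle inequality, Lemma 2.1, and the bound
$$
[G_j\beta_jB_{j-1}^{-1}M_{j-1}]_j^2\le\delta_j^2\operatorname{tr}(r_jb_j)\le \frac{m\delta_j^2\rho_j^2}{1+\rho_j}.\qquad∎
$$

### 2.2 Convergence

Consider a regression design, and suppose that we wish to estimate $e^Tz^0$ for a fixed vector $e\neq0$. Put
$$
V_t=e^TB_t^{-1}e,\qquad W_t=\Delta_t^TB_t\Delta_t,\qquad \chi_t=\frac{|e^TB_t^{-1}x_t|}{|e|_t\,|x_t|_t}\in[0,1].
$$
Note that $(e^T\Delta_t)^2\le V_tW_t$. Apart from the contribution of $B_0$, the number $\chi_t$ is the absolute correlation between the least squares estimators of $e^Tz^0$ and $x_t^Tz^0$.

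**Theorem 2.3** *Let $Z_t$ be defined by (2.1) with a regression design.*

***1.*** *Suppose that*

**(T1)** *$\delta_t\le c\chi_t$ for all large $t$, where $c<1$.*

*Then $V_t\,EW_t\to0$ for every non-random step-size within the tolerance, so $e^TZ_t\to e^Tz^0$ in mean square. If also $\liminf\chi_t>0$, then $V_tW_t\to0$ a.s. for every predictable step-size within the tolerance.*

***2.*** *Suppose that*

**(T2)** *$\delta_t\ge c\chi_t$ for all large $t$, where $c\ge1$.*

*Then there is a non-random step-size within the tolerance with the following property for Lebesgue almost every $Z_0$. If $c=1$, then $e^TZ_t$ converges in probability to a limit which a.s. differs from $e^Tz^0$. If $c>1$, then $|e^TZ_t|\to\infty$ in probability.*

**Proof.** Here $r_t=\rho_tp_tp_t^T$ with $p_t=B_t^{-1/2}x_t/|x_t|_t$. Put $\alpha_t=\chi_t^2\rho_t$. By (2.3), and because $V_t\to0$,
$$
V_{t-1}=(1+\alpha_t)V_t,\qquad \sum_{t=1}^\infty\frac{\alpha_t}{1+\alpha_t}=\infty .\tag{2.8}
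$$

*Part 1.* By enlarging the tolerance, we may assume that $0<c<1$ and that $\delta_t=c\chi_t$ for large $t$. By (2.8),
$$
V_t\,\Pi_{t,0}\le C\prod_{s=1}^t\frac{1+c^2\alpha_s}{1+\alpha_s}\longrightarrow0 .
$$
For a non-random step-size, (2.6) and Lemmas 2.1 and 2.2 give $EW_t=[M_t+N_t]_t^2\le C\,\Pi_{t,0}$. This proves the first assertion.

For a predictable step-size, (2.4) and Lemma 2.1 give, for large $t$,
$$
E\{W_t\mid\mathcal F_{t-1}\}\le(1+c^2\alpha_t)W_{t-1}+4\rho_t .
$$
If $\liminf\chi_t>0$, there is a constant $A$ with $4\rho_t\le Ac^2\alpha_t$ for large $t$. From some time on, $(W_t+A)/\Pi_{t,0}$ is then a non-negative supermartingale, and so it is a.s. bounded. This proves the second assertion.

*Part 2.* Let (T2) hold for $t>t_0$. Put $D_t=0$ if $t\le t_0$ or $\chi_t=0$. Otherwise put $D_t=-c\chi_tH_t$, where $H_t$ is a reflection mapping $p_t$ to $\operatorname{sign}(e^TB_t^{-1}x_t)\,B_t^{-1/2}e/|e|_t$. For $t>t_0$ and every multiple $u$ of $x_t$,
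$$
G_tu=-c\,V_t^{-1}(e^TB_t^{-1}u)\,e .\tag{2.9}
$$
Put $S_t=B_0\Delta_0+\sum_{s\le t}\varepsilon_s$ and $d_t=e^TB_t^{-1}S_t$. Since $d_t^2\le V_t|S_t|_t^2$, we have $d_t\to0$ in mean square.

The vector $\varepsilon_t-\beta_t\Delta_{t-1}$ is a.s. a multiple of $x_t$. So (2.4) and (2.9) show that $B_t\Delta_t=S_t+\eta_te$ for scalars $\eta_t$, with $\eta_{t_0}=0$. Using $B_t^{-1}\beta_tB_{t-1}^{-1}=B_{t-1}^{-1}-B_t^{-1}$, we obtain
$$
V_t(\eta_t-\eta_{t-1})=-c\,e^TB_t^{-1}(\varepsilon_t-\beta_t\Delta_{t-1})=-c(d_t-d_{t-1})+c\alpha_tV_t\eta_{t-1}.
$$
Solving this recursion gives
$$
e^T\Delta_t=d_t+V_t\eta_t=d_t-c\,g_t\sum_{s=t_0+1}^t\frac{d_s-d_{s-1}}{g_s},\qquad
g_t=\prod_{s=t_0+1}^t\frac{1+c\alpha_s}{1+\alpha_s}.
$$
If $c=1$ then $g_t=1$. If $c>1$ then $g_t\uparrow\infty$ by (2.8). In both cases $1/g_t$ is non-increasing, so summation by parts shows that $e^T\Delta_t/g_t$ converges in mean square.

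By linearity the limit is $\zeta_0+f^T\Delta_0$, where $f$ is non-random and $\zeta_0$ does not depend on $Z_0$. By (2.9), $K_te=(1+c\alpha_t)e$ for $t>t_0$. Hence the noise-free solution with $B_0\Delta_0=e$ has $e^T\Delta_t=V_{t_0}g_t$, and so $f\ne0$. Since $\zeta_0$ has at most countably many atoms, the limit is a.s. non-zero for every $Z_0$ outside a countable union of hyperplanes. ∎

**Remark 2.4** The step-size in Part 2 satisfies $e^T\gamma_tx_t=(1-c)\,e^TB_t^{-1}x_t$ for $t>t_0$. An error of size $\chi_t$ is thus enough to stop $e^TZ_t$ from being updated. Part 1 shows that non-random errors bounded by any fixed smaller multiple of $\chi_t$ cannot prevent its convergence, however they accumulate.

### 2.3 Asymptotic linearity

For large $t$ define
$$
\tau(t)=\max\{s\ge0:\ 2B_s\le B_t\}.
$$
Then $\tau(t)<t$, the function $\tau$ is non-decreasing, and $\tau(t)\to\infty$. We call $(\tau(t),t]$ the **window** at $t$. It is the shortest period ending at $t$ in which the information has doubled in every direction. Put
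$$
Q_t=\sum_{s=\tau(t)+1}^t\delta_s^2\rho_s,\qquad L_t=\sum_{s=\tau(t)+1}^t\frac{\delta_s\rho_s}{\sqrt{1+\rho_s}} .
$$

**Theorem 2.5** *Let $Z_t$ be defined by (2.1) with an arbitrary design, and let $\delta_t\le1$ for all large $t$. Consider the conditions*

**(L1)** $Q_t\to0$;

**(L2)** $L_t\to0$.

***1.*** *Under (L1), $Z_t$ is asymptotically linear for every non-random step-size within the tolerance. Under (L2), the same holds for every predictable step-size within the tolerance. In both cases (2.2) holds in mean square.*

***2.*** *Suppose that the errors are Gaussian. If (L1) fails, there is a non-random step-size within the tolerance for which $Z_t$ is not asymptotically linear for any $Z_0$. If (L2) fails, there is a predictable one, of the form $\gamma_t(Z_{t-1})$ with $\gamma_t(z^0)=B_t^{-1}$.*

**Proof.** Write $\delta_s^2\rho_s=\delta_s^2(\rho_s+\rho_s^2)/(1+\rho_s)$. For large $t$ this gives
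$$
Q_t\le L_t+L_t^2 .\tag{2.10}
$$

*Part 1.* Put $n_t=[N_t]_t$ and $\tau=\tau(t)$. We have $|u|_t\le2^{-1/2}|u|_\tau$ and $\Pi_{t,\tau}\le e^{Q_t}$. By (2.6) and Lemmas 2.1 and 2.2,
$$
n_t\le\Big(2^{-1/2}+\sqrt{e^{Q_t}-1}\Big)n_{\tau(t)}+\omega_t .\tag{2.11}
$$
Here $\omega_t=\sqrt{m(e^{Q_t}-1)}$ for a non-random step-size. For a predictable one, $\omega_t$ has the additional term $\sqrt{me^{Q_t}}\,L_t$.

Suppose that $Q_t\le1/25$ for large $t$ and that $\omega_t$ is bounded. The factor in (2.11) is then at most $0.91$, so $n_t$ is bounded by induction. Since $\tau(t)\to\infty$,
$$
\limsup n_t\le0.91\limsup n_t+\limsup\omega_t .
$$
Under the hypotheses of Part 1, $Q_t\to0$ and $\omega_t\to0$. Hence $n_t\to0$.

*Part 2: the construction.* Let $A_t$ denote $Q_t$ for the first assertion and $L_t$ for the second. Fix $\ell>0$ so small that
$$
\ell<\limsup A_t,\qquad \ell+\ell^2\le\tfrac1{25},\qquad m(e^\ell-1)\le\tfrac18 .
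$$
Choose large times $t_1<t_2<\dots$ with $A_{t_k}\ge\ell$ and $\tau(\tau(t_{k+1}))\ge t_k$. Let $I_k$ be the window at $t_k$. Every window meets at most one of the $I_k$.

We are free to reduce the tolerance. Set it to zero outside the $I_k$, and scale it on each $I_k$ so that $A_{t_k}=\ell$. Then $A_t\le\ell$ for all large $t$.

By the maximality of $\tau(t_k)$, there is a vector $v=v_k$ with $v^TB_{t_k}v=1$ and $v^TB_{\tau(t_k)+1}v>1/2$. Thus
$$
\|B_s^{1/2}v\|^2>\tfrac12\quad(s\in I_k),\qquad |v^Tu|\le|u|_{t_k}\quad(u\in\mathbb R^m).\tag{2.12}
$$
For $s\in I_k$, let $p_s$ be a unit vector with $r_sp_s=\rho_sp_s$. Let $H_s$ be a reflection mapping $B_s^{1/2}v$ to $\|B_s^{1/2}v\|\,p_s$. Take $D_s=\sigma_s\delta_sH_s$, where $\sigma_s\in\{-1,0,1\}$ is chosen below. Then
$$
v^TG_s=\sigma_s\delta_s\|B_s^{1/2}v\|\,p_s^TB_s^{-1/2}.\tag{2.13}
$$
In what follows $t=t_k$ and $\tau=\tau(t_k)$.

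*Non-random step-sizes.* Take $\sigma_s=1$, and put $X=\sum_{s\in I_k}G_s\nu_s$. By (2.7), (2.12) and (2.13),
$$
[X]_t^2\ge E(v^TX)^2=\sum_{s\in I_k}\delta_s^2\rho_s\|B_s^{1/2}v\|^2\ge\ell/2 .
$$
By orthogonality and the first inequality of Lemma 2.1,
$$
[Y_{t,\tau}-X]_t^2=\sum_{s\in I_k}\big[(K_{t,s}-\mathbf I)G_s\nu_s\big]_t^2\le(e^\ell-1)m\ell\le\ell/8 .
$$
Together with (2.6), this gives
$$
n_t+e^{\ell/2}n_\tau\ge[Y_{t,\tau}]_t\ge\sqrt{\ell/8}
$$
for every $k$. So $B_s^{-1/2}N_s$ does not tend to zero in mean square. These vectors are Gaussian, and therefore they do not tend to zero in probability either.

*Predictable step-sizes.* Take
$$
\sigma_s=-\operatorname{sign}\big(p_s^TB_s^{-1/2}\beta_s\Delta_{s-1}\big),\qquad \operatorname{sign}0=0 .
$$
This step-size has the stated form. By (2.10), $Q_s\le1/25$ for large $s$, so $n_s$ is bounded, as in Part 1. Suppose that the procedure is asymptotically linear. Uniform integrability then gives $E|N_s|_s\to0$.

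The terms $G_s\varepsilon_s$ have mean zero. So (2.5) and (2.13) give
$$
E\,v^T(N_t-N_\tau)=\sum_{s\in I_k}\delta_s\|B_s^{1/2}v\|\;E\big|p_s^TB_s^{-1/2}\beta_s\Delta_{s-1}\big| .\tag{2.14}
$$
By (2.3),
$$
p_s^TB_s^{-1/2}\beta_s\Delta_{s-1}=\rho_s\,w_s^TB_{s-1}^{-1/2}(M_{s-1}+N_{s-1}),\qquad w_s=B_{s-1}^{1/2}B_s^{-1/2}p_s .
$$
Here $\|w_s\|^2=1/(1+\rho_s)$, and $B_{s-1}^{-1/2}M_{s-1}$ is standard normal. Hence the expectation in the $s$-th term of (2.14) is at least
$$
\frac{\rho_s}{\sqrt{1+\rho_s}}\Big(\sqrt{2/\pi}-E|N_{s-1}|_{s-1}\Big).
$$
As $k\to\infty$, the right-hand side of (2.14) therefore has lower limit at least $\ell/\sqrt\pi$. By (2.12), the left-hand side is at most $E|N_t|_t+E|N_\tau|_\tau$, which tends to zero. This is a contradiction. ∎

We can now say for which designs asymptotic equivalence is enough.

**Corollary 2.6** *If $\det B_t/\det B_{\tau(t)}$ is bounded, then $Z_t$ is asymptotically linear for every step-size within a tolerance that tends to zero. If this ratio is unbounded and the errors are Gaussian, the conclusion fails for some non-random step-size.*

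**Proof.** Put $\Sigma_t=\sum_{s=\tau(t)+1}^t\rho_s$. Since $\det B_s/\det B_{s-1}=\det(\mathbf I+r_s)$,
$$
1+\Sigma_t\le\det B_t/\det B_{\tau(t)}\le e^{m\Sigma_t}.
$$
If $\Sigma_t$ is bounded and $\delta_t\to0$, then (L2) holds. Otherwise choose times $t_k$ with disjoint windows and $\Sigma_{t_k}>k$. Put $\delta_s=\Sigma_{t_k}^{-1/2}$ on the window at $t_k$, and $\delta_s=0$ elsewhere. Then $\delta_s\to0$, but $Q_{t_k}=1$. ∎

The ratio is bounded when both $\rho_t$ and the condition number of $B_t$ are bounded, because $\lambda_{\min}(B_t)\le2\lambda_{\max}(B_{\tau(t)+1})$. This covers the classical case, in which $B_t/t$ has a positive definite limit. It also covers all one-dimensional designs with bounded $\rho_t$.

If only the numbers $\rho_t$ are known, a single series separates asymptotic linearity from possible divergence.

**Corollary 2.7** *Let $\rho_t>0$ and $0\le\delta_t<1$ be arbitrary sequences.*

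***1.*** *If $\sum\delta_t^2\rho_t<\infty$, then $Z_t$ is asymptotically linear for every design with these $\rho_t$ and every non-random step-size within the tolerance.*

***2.*** *If $\sum\delta_t^2\rho_t=\infty$, there are a regression design in $\mathbb R^2$ with these $\rho_t$ and a non-random step-size within the tolerance such that $\|Z_t\|\to\infty$ in probability for almost every $Z_0$.*

**Proof.** In Part 1, (L1) holds because $\tau(t)\to\infty$. For Part 2, put
$$
\lambda_t=\prod_{s=1}^t\Big(1+\frac{\delta_s^2\rho_s}4\Big),\qquad
\mu_t=\frac1{\lambda_t}\prod_{s=1}^t(1+\rho_s),\qquad
a_t=\sum_{s=1}^t\sqrt{(\lambda_s-\lambda_{s-1})(\mu_{s-1}^{-1}-\mu_s^{-1})}.
$$
Then $\lambda_t\uparrow\infty$. Also $\mu_t\uparrow\infty$, since $\mu_t/\mu_{t-1}\ge1+3\rho_t/(4+\rho_t)$ and $\sum\rho_t=\infty$. Define $B_t$ by
$$
z^TB_tz=\lambda_tz_1^2+\mu_t(z_2+a_tz_1)^2 .
$$
Put $d=a_t-a_{t-1}$. In the coordinates $(z_1,\ z_2+a_{t-1}z_1)$, the form $B_t-B_{t-1}$ has matrix
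$$
\begin{pmatrix}\lambda_t-\lambda_{t-1}+\mu_td^2&\mu_td\\ \mu_td&\mu_t-\mu_{t-1}\end{pmatrix}.
$$
Its trace is positive and its determinant is zero. So $B_t-B_{t-1}=x_tx_t^T$ for some $x_t\ne0$. Since $\det B_t/\det B_{t-1}=1+\rho_t$, these matrices have the prescribed $\rho_t$.

The diagonal entries of $B_t^{-1}$ are $1/\lambda_t$ and $1/\mu_t+a_t^2/\lambda_t$. By the Cauchy–Schwarz inequality, $a_t-a_s\le\sqrt{\lambda_t/\mu_s}$ for $s\le t$. Hence $\limsup a_t^2/\lambda_t\le1/\mu_s$ for every $s$, and $B_t^{-1}\to0$.

Finally, take $e=(1,0)^T$. Then $V_t=1/\lambda_t$, so (2.8) gives $\delta_t=2\chi_t$. Theorem 2.3 applies with $c=2$. ∎

**Remark 2.8** The predictable step-size constructed in Theorem 2.5 depends on $z^0$. For step-sizes which do not, (L1) is sufficient in an averaged sense. Suppose that the errors are Gaussian and that $\gamma_t$ is a fixed function of $h_1,\dots,h_{t-1}$ satisfying (1.2). Give $z^0$ the law $\mathcal N(Z_0,B_0^{-1})$, independently of the errors, and take $M_0=B_0\Delta_0$. Then
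$$
\nu_t=h_t-\beta_tB_{t-1}^{-1}\Big(B_0Z_0+\sum_{s<t}h_s\Big).
$$
These vectors are independent and generate the same filtration as the observations. The estimate for $Y'$ in Lemma 2.2 therefore applies to the whole of $Y_{t,s}$. Under (L1), the mean square of the remainder in (2.2), averaged over $z^0$, tends to zero.

## 3 Special models and examples

In this section $y_t=x_t^Tz^0+\xi_t$, the $\xi_t$ are independent $\mathcal N(0,1)$ variables, and $B_0=\mathbf I$.

### 3.1 A diagonal step-size

Let $x_t=(1,t^{-1/2})^T$ and $l_t=\sum_{s=1}^t1/s$. Divide the update of each coordinate by the sum of squares of its own regressor, that is, take
$$
\gamma_t=\operatorname{diag}(1/t,\ 1/l_t).\tag{3.1}
$$
The matrix $\gamma_t^{1/2}B_t\gamma_t^{1/2}$ has diagonal entries $1+1/t$ and $1+1/l_t$. Its off-diagonal entries are asymptotic to $2/\sqrt{\log t}$. So this non-random, decreasing step-size is within a tolerance $\delta_t\sim2/\sqrt{\log t}$.

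**Proposition 3.1** *With the step-size (3.1) and any $Z_0$, the second coordinate of $Z_t$ satisfies $Z_t^{(2)}/\log t\to\zeta$ a.s., where $\zeta$ is finite and $P(\zeta=0)=0$.*

**Proof.** See the Appendix. ∎

Conditions (E1), (E2) and (E4) of Theorem 2.4 in Sharia and Zhong (2016) hold here with $A_t=\gamma_t^{-1/2}$. Their remaining condition (E3) is (1.1). It therefore cannot be replaced by asymptotic equivalence, even if only consistency is wanted.

The results of Section 2 show what can be tolerated in this design. Since $B_t$ is asymptotically equivalent to $\operatorname{diag}(t,\log t)$, we have $\rho_t\sim1/t$ and $\log\tau(t)\sim\frac12\log t$. If $\delta_t\sim(\log t)^{-p}$ with $p>0$, then $Q_t$ has order $(\log t)^{1-2p}$ and $L_t$ has order $(\log t)^{1-p}$. Asymptotic linearity is thus guaranteed for non-random step-sizes exactly when $p>1/2$, and for predictable ones exactly when $p>1$.

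For $e=(0,1)^T$, inverting $B_t$ gives
$$
e^TB_t^{-1}x_t\sim-\frac1{\sqrt t\,\log t},\qquad V_t\sim\frac1{\log t},\qquad \chi_t\sim\frac1{\sqrt{\log t}} .
$$
Suppose that $\delta_t\sim c/\sqrt{\log t}$. If $c<1$, every non-random step-size within the tolerance estimates $z_2^0$ consistently. If $c>1$, divergence is possible. The step-size (3.1) has $c=2$.

### 3.2 Polynomial trends

**Corollary 3.2** *Let $x_t=(1,t,\dots,t^{m-1})^T$ with $m\ge2$, and let the tolerance be a constant $\delta$. If $\delta<1/m$, then $Z_t\to z^0$ a.s. for every predictable step-size within the tolerance. If $\delta>1/m$, there is a non-random step-size within the tolerance such that $\|Z_t\|\to\infty$ in probability for almost every $Z_0$.*

**Proof.** Put $x(u)=(1,u,\dots,u^{m-1})^T$ and $\Lambda_t=\operatorname{diag}(t^{1/2},t^{3/2},\dots,t^{m-1/2})$. Then
$$
\Lambda_t^{-1}B_t\Lambda_t^{-1}\longrightarrow\mathcal H=\int_0^1x(u)x(u)^T\,du ,
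$$
and $\mathcal H$ is positive definite. In terms of the Legendre polynomials $P_j$,
$$
k(u,v):=x(u)^T\mathcal H^{-1}x(v)=\sum_{j=0}^{m-1}(2j+1)P_j(2u-1)P_j(2v-1).
$$
Since $P_j(\pm1)=(\pm1)^j$, we have $k(0,0)=k(1,1)=m^2$ and $|k(0,1)|=m$.

Take $e=x(0)$. Then $\Lambda_t^{-1}e=t^{-1/2}x(0)$ and $\Lambda_t^{-1}x_t=t^{-1/2}x(1)$. Hence $\chi_t\to1/m$ and $V_t\sim m^2/t$. Moreover $\lambda_{\min}(B_t)\ge t/C$, so $\|\Delta_t\|^2\le CV_tW_t$. Both assertions now follow from Theorem 2.3. ∎

### 3.3 Polynomially growing information

Suppose that $\rho_t$ is bounded and that $C^{-1}t^a\,\mathbf I\le B_t\le Ct^b\,\mathbf I$ for $t\ge1$, where $0<a\le b$. Then $\log\tau(t)$ has order $\log t$, and $\sum_{s\le t}\rho_s=O(\log\det B_t)=O(\log t)$. By Theorem 2.5, asymptotic linearity holds if
$$
\delta_t=o\big((\log t)^{-1/2}\big)\ \text{ for non-random step-sizes},\qquad
\delta_t=o\big((\log t)^{-1}\big)\ \text{ for predictable ones}.\tag{3.2}
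$$
Neither rate can be relaxed over this class, even for bounded regressors.

**Example 3.3** Let $T_k=2^{2^k}$. Put $x_t=(1,0)^T$ if $T_k<t\le T_{k+1}$ with $k$ even, and $x_t=(0,1)^T$ otherwise. Then $B_t$ is diagonal, $C^{-1}\sqrt t\,\mathbf I\le B_t\le(t+1)\mathbf I$, and $1/t\le\rho_t\le1$.

One diagonal entry of $B_t$ is constant on $[T_k,T_{k+1}]$. So the window at $T_{k+1}$ contains $(T_k,T_{k+1}]$, and the sum of the $\rho_s$ over it is at least $(\frac12+o(1))\log T_{k+1}$. For every $c>0$, condition (L1) therefore fails when $\delta_t\sim c/\sqrt{\log t}$, and (L2) fails when $\delta_t\sim c/\log t$. By Theorem 2.5, $o$ cannot be replaced by $O$ in either part of (3.2).

## 4 Appendix

**Proof of Proposition 3.1.** Write $\Delta_t=(u_t,w_t)^T$ and $U_t=\sqrt{t+1}\,u_t$. The recursion becomes
$$
U_t=\sqrt{1+1/t}\,(U_{t-1}+\vartheta_t),\qquad w_t=w_{t-1}+\frac{\vartheta_t}{l_t},\qquad
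\vartheta_t=\frac{\xi_t}{\sqrt t}-\frac{U_{t-1}+w_{t-1}}t .
$$
For $t\ge1$, introduce new coordinates $X_t=(\phi_t,\psi_t)^T$ by
$$
l_t\psi_t=U_t+2w_t,\qquad l_t\phi_t=w_t-2\psi_t .
$$
Then $U_t+w_t=l_t(\psi_t-\phi_t)-2\psi_t$.

Let $\mathcal O_t$ denote any expression $a_t^TX_{t-1}+c_t\xi_t$ with non-random coefficients $a_t=O(1/t)$ and $c_t=O(t^{-1/2})$. Using $\sqrt{1+1/t}=1+1/(2t)+O(t^{-2})$ and $l_t=l_{t-1}+1/t$, we obtain, for $t\ge2$,
$$
U_t-U_{t-1}=-\frac{l_t\psi_{t-1}}{2t}+\mathcal O_t,\qquad
w_t-w_{t-1}=\frac{\phi_{t-1}-\psi_{t-1}}t+\frac{\mathcal O_t}{l_t}.
$$
The increment of $l_t\psi_t$ is $l_t(\psi_t-\psi_{t-1})+\psi_{t-1}/t$, and the same formula holds for $\phi$. Substituting first into the definition of $\psi_t$ and then into that of $\phi_t$ gives
$$
\psi_t=\Big(1-\frac1{2t}\Big)\psi_{t-1}+\frac{\mathcal O_t}{l_t},\qquad
\phi_t=\phi_{t-1}+\frac{\mathcal O_t}{l_t^2}.\tag{4.1}
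$$

Put $\kappa_t=1/(t\,l_t^2)$, so that $\sum\kappa_t<\infty$. Square the equations in (4.1) and take conditional expectations. The cross term in the first equation is at most
$$
\frac{C|\psi_{t-1}|\,\|X_{t-1}\|}{t\,l_t}\le\frac{\psi_{t-1}^2}{2t}+\frac{C^2}2\kappa_t\|X_{t-1}\|^2 .
$$
The term $\psi_{t-1}^2/(2t)$ is absorbed because $(1-1/(2t))^2\le1-1/(2t)$. All other error terms are at most $C\kappa_t(1+\|X_{t-1}\|^2)$. Thus
$$
E\{1+\|X_t\|^2\mid\mathcal F_{t-1}\}\le(1+C\kappa_t)\big(1+\|X_{t-1}\|^2\big).\tag{4.2}
$$
By the supermartingale convergence theorem, $X_t$ is a.s. bounded. In the second equation of (4.1) the drift terms are therefore absolutely summable, and the noise terms are independent with summable variances. So $\phi_t$ converges a.s. to a finite limit $\zeta$, and
$$
w_t/l_t=\phi_t+2\psi_t/l_t\longrightarrow\zeta .
$$

It remains to show that $P(\zeta=0)=0$. Consider the noise-free recursion started from $X_{t_0}=(1,0)^T$. Inequality (4.2) holds for it too, so it is bounded by a constant not depending on $t_0$. By (4.1), $|\phi_t-1|\le C\sum_{s>t_0}\kappa_s<1/2$ if $t_0$ is large.

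For $t\ge2$, the matrix $\mathbf I-\gamma_tx_tx_t^T$ has determinant $1-1/t-1/(t\,l_t)>0$. The noise-free solution therefore extends backwards to time $2$. By linearity, the limit in the original problem is
$$
\zeta=f^T\Delta_2+\zeta',
$$
where $f\ne0$ is non-random and $\zeta'$ depends only on $\xi_3,\xi_4,\dots$.

The coefficients of $\xi_1$ and $\xi_2$ in $\Delta_2$ are $(\mathbf I-\gamma_2x_2x_2^T)\gamma_1x_1$ and $\gamma_2x_2$. They span the same space as $\gamma_1x_1=(1,1)^T$ and $\gamma_2x_2=(1/2,\sqrt2/3)^T$, namely $\mathbb R^2$. Hence $f^T\Delta_2$ is a non-degenerate normal variable independent of $\zeta'$, and $\zeta$ has no atoms. ∎

## References

Albert, A. E. and Gardner, L. A. (1967). *Stochastic Approximation and Nonlinear Regression.* MIT Press.

An, S. and Huo, X. (2026). When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

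Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37, 149–192.

Bucy, R. S. and Joseph, P. D. (1968). *Filtering for Stochastic Processes with Applications to Guidance.* Interscience.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. *J. Multivariate Anal.* 9, 343–361.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10, 154–166.

Leluc, R. and Portier, F. (2020). Asymptotic optimality of conditioned stochastic gradient descent. arXiv:2006.02745.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22, 400–407.

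Rupp, M. and Sayed, A. H. (1996). Robustness of Gauss–Newton recursive methods: a deterministic feedback analysis. *Signal Processing* 50, 165–187.

Sharia, T. (2010). Recursive parameter estimation: asymptotic expansion. *Ann. Inst. Statist. Math.* 62, 343–362. arXiv:0705.1783.

Sharia, T. and Zhong, L. (2016). Asymptotic behaviour of truncated stochastic approximation procedures. arXiv:1611.06752.

Venter, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* 38, 181–190.

Wei, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* 15, 1115–1130.

Yao, S. and Zhang, L. (2025). On the fundamental limit of the stochastic gradient identification algorithm under non-persistent excitation. arXiv:2511.19981.
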